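# On the widest moderate deviation zones for the unconditional law of bootstrap roots

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 60F10, 62G09.

*Key words and phrases.* Moderate deviations, bootstrap, studentization, Euclidean likelihood.

**Abstract.** Ermakov's joint moderate deviation principle for the empirical and bootstrap measures holds in a narrower zone than the principle for the empirical measure alone. For finite variance and monotone scales $b_n$, we determine how much of this gap can be recovered by normalizing the statistic. For a mean, no root whose confidence intervals have the usual length has Gaussian unconditional bootstrap tails beyond the zone of the empirical measure. A minimum chi-square root attains that zone for nondegenerate differentiable functionals, and the bootstrap-$t$ attains it for means.

For smooth functions of means the bootstrap-$t$ can fail much earlier. If the level surface departs from its tangent plane at order $r$, a second tail condition appears, at the level $b_n^{1/r-2}\log(nb_n^2)$. The two conditions are sufficient in general and necessary for spherically symmetric laws. For standard Gaussian vectors and $r=2$, the zone is exactly $b_n=o(n^{-1/5}(\log n)^{2/5})$, and we find the non-Gaussian rate at its boundary.

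## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent observations with law $P$ on a measurable space $S$. Write $\hat P_n$ for the empirical measure of $X_1,\dots,X_n$, and $P_n^*$ for that of a bootstrap sample $X_1^*,\dots,X_n^*$. Inference about a functional $T(P)$ is usually based on a root $R_n=R(\hat P_n,T(P))$, whose bootstrap version is $R_n^*=R(P_n^*,T(\hat P_n))$. We study deviations of $(R_n,R_n^*)$ of order $b_n$, where $b_n\to0$ and $v_n=nb_n^2\to\infty$, under the joint law $\mathbf P$ of both samples. The unconditional tail of $R_n^*$ is the expectation of the bootstrap tail estimate. It is also the quantity simulated when one resample is drawn from each of many samples (Giacomini, Politis and White, 2013).

Ermakov (2004) proved a joint moderate deviation principle (MDP) for $\hat P_n-P$ and $P_n^*-\hat P_n$, tested on functions $f$ for which $Z=f(X)$ satisfies

$$v_n^{-1}\log\big(n\mathbf P(|Z|>b_n^{-1})\big)\to-\infty. \tag{1.1}$$

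He deduced that $T(\hat P_n)-T(P)$ and $T(P_n^*)-T(\hat P_n)$ have the same Gaussian rate when $T$ is differentiable. For $\hat P_n$ alone, with finite variance and monotone scales, the right condition is much weaker (Ledoux, 1992; Arcones, 2003; Eichelsbacher and Löwe, 2003):

$$v_n^{-1}\log\big(n\mathbf P(|Z|>nb_n)\big)\to-\infty. \tag{1.2}$$

Theorem 2.4 of Ermakov (2004) shows that (1.2) cannot replace (1.1), because one large observation may be resampled many times. Ermakov (2012) shows that, for stretched exponential tails, even the power of $n$ in the zone (1.1) cannot be improved.

These counterexamples concern unnormalized sums. We ask how far the zone can be widened by choosing another root. For a mean, (1.2) is a barrier for all roots with intervals of the usual length. A minimum chi-square root reaches the barrier for nondegenerate differentiable functionals. Studentization reaches it for means, but the curvature of a nonlinear functional creates a new threshold, which we determine for spherically symmetric laws.

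Self-normalized sums satisfy the MDP without a tail condition such as (1.2) (Shao, 1997). Shao and Zhou (2016) treat studentized nonlinear statistics. Conditional bootstrap tails were studied by Robinson and Skovgaard (1998), Wood (2000) and Jing, Shao and Wang (2003). Such results set aside exceptional samples, and these samples can dominate the unconditional tail. Trashorras and Wintenberger (2014) give unconditional large deviation principles at speed $n$. We know of no earlier determination of the unconditional zone for a normalized bootstrap root.

Several ideas are borrowed. Repeated resampling of one observation is Ermakov's device. The Cauchy–Schwarz bound for large summands comes from Shao (1997). Das (2026) uses omitted observations to make the studentized bootstrap fail in high dimension. The sensitivity of Wald statistics to the geometry of a restriction is discussed by Critchley, Marriott and Salmon (1996).

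We write $Qf=\int f\,dQ$, $x_+=\max(x,0)$, and $x'y$ for the inner product. The letters $c,C$ denote positive constants that may change. The number of times index $i$ is resampled is $M_i$. The vector $(M_i)$ is multinomial and independent of the sample.

## 2. Main Results

The law $P$ is fixed, and the following assumption holds throughout.

**A.** The scales satisfy $b_n\downarrow0$ and $v_n=nb_n^2\uparrow\infty$. The vector $Z=f(X)\in\mathbb R^d$ has mean zero and finite covariance matrix $\Sigma$. A vector $a$ is given with $\sigma^2=a'\Sigma a>0$.

In particular $b_{n+1}/b_n\to1$. Put $Z_i=f(X_i)$, $\bar Z=\hat P_nf$ and $\bar Z^*=P_n^*f$. By *the case of a mean* we understand $d=1$, $a=1$, $T(Q)=Qf$.

We say that $(R_n,R_n^*)$ satisfies the *Gaussian MDP* if $b_n^{-1}(R_n,R_n^*)$ satisfies the large deviation principle (LDP) in $[-\infty,\infty]^2$ with speed $v_n$ and rate $(x^2+y^2)/2$.

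We begin with the lower bound. A *bootstrap interval* is an interval $I^*$ whose endpoints are measurable functions of $X_1^*,\dots,X_n^*$. These functions may depend on $P$. The length of $I^*$ is denoted by $|I^*|$.

**Theorem 2.1.** *Consider the case of a mean.*

*(i) There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $x\ge2\sigma n^{-1/2}$, every bootstrap interval with $\mathbf P(|I^*|\le x)\ge1/2$ satisfies*

$$\mathbf P(\bar Z\notin I^*)\ge\frac n{12}\,\mathbf P(|Z|>3nx).$$

*(ii) Suppose that, for some $c>0$ and every large $L$, there are bootstrap intervals $I_n^*$ with $\mathbf P(|I_n^*|\le Lb_n)\ge1/2$ and*

$$\limsup_{n\to\infty} v_n^{-1}\log\mathbf P(\bar Z\notin I_n^*)\le-cL^2.$$

*Then (1.2) holds.*

Thus neither trimming nor any choice of scale estimator extends the zone beyond (1.2).

To attain the bound, fix a measurable $h:S\to\mathbb R$ and let $\|G\|=\sup_x|G(h\le x)|$ be the corresponding Kolmogorov seminorm.

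**B.** There is a nondecreasing $\omega:[0,\infty)\to[0,\infty]$, with $\omega(x)=o(x)$ as $x\to0$, such that for every finitely supported probability measure $Q$,

$$|T(Q)-T(P)-a'Qf|\le\omega(|Qf|+\|Q-P\|).$$

This includes the differentiability condition in Example 3.1 of Ermakov (2004), since a weakly continuous seminorm is dominated by finitely many test functions.

For probability measures $\tilde Q\ll Q$, put $\chi^2(\tilde Q,Q)=\int(d\tilde Q/dQ-1)^2\,dQ$, and define

$$D(Q,\theta)=\inf\{\chi(\tilde Q,Q):T(\tilde Q)\le\theta\}-\inf\{\chi(\tilde Q,Q):T(\tilde Q)\ge\theta\}.$$

Here $\inf\emptyset=\infty$, and one of the two infima is always zero. This is the signed root of the Euclidean likelihood of Owen (1991), restricted to nonnegative weights. Let $D_n=D(\hat P_n,T(P))$ and $D_n^*=D(P_n^*,T(\hat P_n))$. We assume that these statistics are measurable.

**Theorem 2.2.** *Under B and (1.2), the pair $(D_n,D_n^*)$ satisfies the Gaussian MDP. In the case of a mean, (1.2) is also necessary.*

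We turn to studentization. Let $T(Q)=g(Qf)$ with $g(0)=0$ and $\nabla g(0)=a$. Let $\hat\Sigma$ and $\Sigma^*$ be the covariance matrices of $f$ under $\hat P_n$ and $P_n^*$. Define

$$t_n=\frac{g(\bar Z)}{s},\qquad t_n^*=\frac{g(\bar Z^*)-g(\bar Z)}{s^*},$$

where $s^2=\nabla g(\bar Z)'\hat\Sigma\,\nabla g(\bar Z)$ and $s^{*2}=\nabla g(\bar Z^*)'\Sigma^*\nabla g(\bar Z^*)$. We set $0/0=0$, and $x/0=\pm\infty$ according to the sign of $x\neq0$.

For a mean, the bootstrap-$t$ has the reflected tail of the *unstudentized* sample mean. No regularity of the tails of $Z$ is needed.

**Theorem 2.3.** *Consider the case of a mean. For every $\epsilon\in(0,1)$ and all large $n$,*

$$\mathbf P\big(\bar Z<-(1+\epsilon)\sigma b_n\big)^{1+\epsilon}\le\mathbf P(t_n^*>b_n)\le\mathbf P\big(\bar Z<-(1-\epsilon)\sigma b_n\big)^{1-\epsilon}. \tag{2.1}$$

*The pair $(t_n,t_n^*)$ satisfies the Gaussian MDP if and only if (1.2) holds.*

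For nonlinear $g$ the answer depends on the level surface $\{g=0\}$.

**C.** For an integer $r\ge2$, the function $g$ is $C^r$ near zero, and $g(y)=H(y)+o(|y|^r)$ as $y\to0$ in the hyperplane $a^\perp$. Here $H$ is a homogeneous polynomial of degree $r$ on $a^\perp$, possibly zero.

Every $C^2$ function satisfies C with $r=2$. In that case $H\not\equiv0$ means that the level surface has nonzero second fundamental form at zero. Under C, the statistics may be defined arbitrarily when the means leave a neighbourhood of zero.

Put $\ell_n=b_n^{1/r-2}\log v_n$. The new tail condition is

$$v_n^{-1}\log\big(n\mathbf P(|Z|>\epsilon\ell_n)\big)\to-\infty\qquad\text{for every }\epsilon>0. \tag{2.2}$$

**Theorem 2.4.** *Assume C.*

*(i) Under (1.2), $t_n/b_n$ satisfies the LDP with speed $v_n$ and rate $x^2/2$. Under (1.2) and (2.2), the pair $(t_n,t_n^*)$ satisfies the Gaussian MDP.*

*(ii) Let $Z$ be spherically symmetric, $d\ge2$ and $H\not\equiv0$. Suppose that, for some $c>0$ and all large $y$,*

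$$\limsup_{n\to\infty} v_n^{-1}\log\mathbf P(|t_n^*|\ge yb_n)\le-cy^2. \tag{2.3}$$

*Then (1.2) and (2.2) hold. In this setting they are therefore necessary and sufficient for the Gaussian MDP.*

The last theorem describes the boundary of the new zone.

**Theorem 2.5.** *Assume C. Let $Z$ be spherically symmetric, $d\ge2$, and*

$$-\log\mathbf P(|Z|>z)\sim\lambda z^\gamma\quad(z\to\infty),\qquad\lambda>0,\quad\gamma>\frac{r-1}{2r-1}.$$

*Suppose that $\lambda\ell_n^\gamma/v_n\to\tau\in(0,\infty)$. Put*

$$\kappa=\frac{r-1}{\sigma}\max_{e\in a^\perp,\ |e|\le1}(-H(e)),\qquad J(u)=\Big(1+\frac1\gamma\Big)(\gamma\tau u^\gamma)^{1/(1+\gamma)}.$$

*Then, for every $y>0$,*

$$\lim_{n\to\infty} v_n^{-1}\log\mathbf P(t_n^*>yb_n)=-\min_{u\ge0}\Big\{J(u)+\tfrac12(y-\kappa u^r)_+^2\Big\}. \tag{2.4}$$

*The lower tail is obtained by replacing $g$ with $-g$.*

**Remark 2.1.** A large observation that is resampled many times normally inflates $s^*$ enough to cancel its own effect. With curvature, it can move $\bar Z^*$ to a point where the gradient is orthogonal to that same observation. It then changes the numerator of $t_n^*$ while contributing almost nothing to the denominator. Condition (2.2) excludes this event.

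**Remark 2.2.** Theorem 2.4(ii) extends to elliptical laws by a linear change of coordinates. Condition (1.2) is invariant under such a change by the next lemma.

**Lemma 2.6.** *Condition (1.2) holds if and only if, for some $c>0$ and all large $L$,*

$$\limsup_{n\to\infty}v_n^{-1}\log\big(n\mathbf P(Lnb_n<|Z|\le2Lnb_n)\big)\le-cL^2.$$

*Proof.* Necessity is clear. For sufficiency put $y_n=nb_n$. This sequence increases to infinity, and $y_{k+1}\le y_{2k}\le2y_k$.

Fix a large $L$. Let $k=k_0$ be the largest index with $Ly_k\le y_n$, and let $k_{j+1}$ be the largest with $y_{k_{j+1}}\le2y_{k_j}$. Then $k_{j+1}\ge2k_j$, and the intervals $(Ly_{k_j},2Ly_{k_j}]$ cover $(y_n,\infty)$. Hence, for large $n$,

$$\mathbf P(|Z|>y_n)\le2k^{-1}e^{-cL^2v_k/2}.$$

Put $u=n/k$. Since $b_k\ge b_n$, we have $u\ge L$. Since $Ly_k\ge y_n/2$, we have $L^2v_k\ge uv_n/4$. Thus $n\mathbf P(|Z|>y_n)\le2ue^{-cuv_n/8}\le e^{-cLv_n/16}$ for large $n$. As $L$ is arbitrary, (1.2) follows. ∎

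## 3. Examples

**Example 3.1. Weibull tails.** Let $Z$ be spherically symmetric with $-\log\mathbf P(|Z|>z)\sim\lambda z^\gamma$, and let $r=2$, $H\not\equiv0$. Substitution gives the following zones.

| Condition | Zone |
|---|---|
| (1.1) | $b_n=o(n^{-1/(2+\gamma)})$ |
| (2.2) | $b_n=o\big((n^{-1}\log^\gamma n)^{2/(4+3\gamma)}\big)$ |
| (1.2) | $b_n=o(n^{-(1-\gamma)/(2-\gamma)})$ if $\gamma<1$; all $b_n\to0$ if $\gamma\ge1$ |

The root $D$ satisfies the Gaussian MDP throughout the third zone. The bootstrap-$t$ satisfies it exactly in the intersection of the last two. It therefore reaches the third zone if and only if $\gamma\le1/3$.

**Example 3.2. Norm of a Gaussian mean.** Let $X\sim N(\mu,I_d)$ with $d\ge2$ and $\mu\ne0$. Take $Z=X-\mu$ and $g(u)=|\mu+u|-|\mu|$. Then $\sigma=1$ and $H(y)=|y|^2/(2|\mu|)$.

Condition (1.1) requires $b_n=o(n^{-1/4})$. The statistics $t_n$, $D_n$ and $D_n^*$ have the Gaussian rate at every scale allowed by A. The pair $(t_n,t_n^*)$ satisfies the Gaussian MDP exactly when $b_n=o(n^{-1/5}(\log n)^{2/5})$.

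For $b_n=Bn^{-1/5}(\log n)^{2/5}$ we have $\tau=9/(50B^5)$. By Theorem 2.5 the upper tail of $t_n^*$ keeps the Gaussian rate, whereas

$$\lim v_n^{-1}\log\mathbf P(t_n^*<-b_n)=-\min_{0\le x\le1}\Big\{\frac32\Big(\frac{18|\mu|x}{25B^5}\Big)^{1/3}+\frac{(1-x)^2}2\Big\}.$$

The limit equals $-1/2$ if and only if $B^5\le1125|\mu|/64$. At this value the minimizer jumps from $0$ to $4/5$.

**Example 3.3. Power tails.** In the case of a mean, let $Z$ be bounded above with $\mathbf P(Z<-z)\sim z^{-\alpha}$, $\alpha>2$. Take $b_n=n^{-\delta}$, $0<\delta<1/2$. For each $c>0$ we have $\mathbf P(\bar Z<-cb_n)\sim n(cnb_n)^{-\alpha}$ (Nagaev, 1979, Theorem 1.9). Thus (2.1) gives

$$\mathbf P(t_n^*>b_n)=n^{1-\alpha(1-\delta)+o(1)},$$

although $\log\mathbf P(t_n>b_n)\sim-n^{1-2\delta}/2$ by Shao (1997).

## 4. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Condition on the resampled indices and on the observations at those indices. This determines $I^*$. The $\nu$ omitted observations remain independent with law $P$. Let $Y$ be the sum of their $Z_i$. If $|I^*|\le x$, then $\bar Z\in I^*$ means that $Y$ belongs to a now fixed interval $I$ of length at most $nx$.

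Put $p=\mathbf P(|Z|>3nx)$. By Chebyshev's inequality, $np\le1/36$, and a sum of at most $n$ copies of $Z$ exceeds $nx$ in absolute value with probability at most $1/4$.

If $I$ misses $[-nx,nx]$, then $Y\notin I$ with probability at least $3/4$. Otherwise $I\subset[-2nx,2nx]$. For each omitted $i$, consider the event that $i$ is the only omitted index with $|Z_i|>3nx$ and that $|Y-Z_i|\le nx$. These events are disjoint, imply $Y\notin I$, and each has probability at least $p(1-1/4-1/36)$.

In both cases the conditional probability of $Y\notin I$ is at least $\nu p/2$. Since $\nu/n\to e^{-1}$ in $L^1$, we have $\mathbf E[\nu;|I^*|\le x]\ge n/6$ for $n\ge n_0$. This proves (i). Part (ii) follows by taking $x=Lb_n$ and applying Lemma 2.6. ∎

We now write $b=b_n$ and $v=v_n$. Events $E_n$ are *negligible* if $v^{-1}\log\mathbf P(E_n)\to-\infty$. We write $Y_n=o_e(x_n)$ if $\{|Y_n|>\epsilon x_n\}$ is negligible for every $\epsilon>0$. We write $Y_n=O_e(x_n)$ if

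$$\lim_{L\to\infty}\limsup_{n\to\infty} v^{-1}\log\mathbf P(|Y_n|>Lx_n)=-\infty.$$

These symbols obey the usual rules for sums and products.

Let $\mathcal L=\{i:|Z_i|>1/b\}$, and put

$$N^*=\sum_{i\in\mathcal L}M_i,\qquad U^*=\frac1n\sum_{i\notin\mathcal L}M_iZ_i,\qquad W^*=\frac1n\sum_{i\in\mathcal L}M_iZ_i.$$

Define $N,U,W$ in the same way with every $M_i$ replaced by one. Thus $\bar Z=U+W$ and $\bar Z^*=U^*+W^*$. Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal L$ and $(X_i,M_i)_{i\in\mathcal L}$, and set

$$\xi=\frac{a'U}{\sigma b},\qquad\eta=\frac{a'(U^*-U)}{\sigma b}.$$

The next lemma uses neither a tail condition nor the monotonicity in A.

**Lemma 4.1.** *(a) We have $\mathbf P(N=0)=e^{-o(v)}$ and $N^*=o_e(v)$. If $|\varphi|\le C(1+|f|^2)$, then*

$$\frac1n\sum_{i\notin\mathcal L}M_i\varphi(X_i)=P\varphi+o_e(1).$$

*(b) The conditional law of $(U,U^*)$ given $\mathcal F$ depends only on $(N,N^*)$. Along any sequence of possible values $N,N^*=o(v)$, the conditional laws of $(\xi,\eta)$ satisfy the LDP with speed $v$ and rate $(x^2+y^2)/2$. The same LDP holds unconditionally, and $U,U^*=O_e(b)$.*

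*(c) Let $a^*=a+o_e(1)$ be a random vector and $s^{*2}=a^{*\prime}\Sigma^*a^*$. Then $a^{*\prime}W^*=o_e(b)s^*$, and*

$$\sigma^2-o_e(1)\le s^{*2}\le\sigma^2+o_e(1)+\frac1n\sum_{i\in\mathcal L}M_i(a^{*\prime}Z_i)^2.$$

*Parts (a) and (c) also hold with every $M_i$ replaced by one.*

*Proof.* (a) For bounded $\psi$, the inequality $x\le e^{x-1}$ gives

$$\mathbf E\exp\sum_iM_i\psi(X_i)=\mathbf E(\hat P_ne^\psi)^n\le\big(\mathbf E\exp\{e^{\psi(X)}-1\}\big)^n. \tag{4.1}$$

The same bound holds with $M_i=1$, because $\psi\le e^\psi-1$.

Finite variance gives $\mathbf P(|Z|>1/b)=o(b^2)$, which proves the first assertion. It also shows that, for $\psi=t\mathbf 1\{|f|>1/b\}$, the right side of (4.1) is $e^{o(v)}$. The functions $\psi=tb^2\varphi\mathbf 1\{|f|\le1/b\}$ are uniformly bounded, and $P\psi^2=o(b^2)$ by dominated convergence. For them the right side is $\exp\{v(tP\varphi+o(1))\}$. Since $t\in\mathbb R$ is arbitrary, Markov's inequality proves (a).

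(b) Given $\mathcal F$, the remaining $m=n-N$ vectors are independent copies $\zeta_i$ of a vector $\zeta$, distributed as $Z$ given $|Z|\le1/b$. They are resampled uniformly $k=n-N^*$ times. We have

$$\mathbf E\zeta=o(b),\qquad \mathbf E\zeta\zeta'\to\Sigma,\qquad b\,\mathbf E|\zeta|^3\to0,\qquad k/m\to1.$$

Fix $x,y\in\mathbb R^d$ and put $\Delta=m^{-1}\sum_i(e^{by'\zeta_i}-1)$. The conditional expectation of $\exp\{nb(x'U+y'(U^*-U))\}$ equals

$$\mathbf E\Big[\exp\Big\{b(x-y)'\sum_i\zeta_i\Big\}(1+\Delta)^k\Big]. \tag{4.2}$$

Let $\phi=b(x-y)'\zeta+(k/m)(e^{by'\zeta}-1)$. This variable is uniformly bounded, and Taylor's formula gives

$$\mathbf Ee^\phi=1+\tfrac12b^2(x'\Sigma x+y'\Sigma y)+o(b^2).$$

Let $\tilde{\mathbf E}$ denote expectation after each $\zeta_i$ is tilted by $e^\phi/\mathbf Ee^\phi$. Since $1+\Delta\ge e^{-|y|}$, we have $\Delta-C\Delta^2\le\log(1+\Delta)\le\Delta$. By Jensen's inequality, (4.2) lies between

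$$(\mathbf Ee^\phi)^m\exp\{-Ck\tilde{\mathbf E}\Delta^2\}\quad\text{and}\quad(\mathbf Ee^\phi)^m.$$

The tilted mean and second moment of $e^{by'\zeta}-1$ are both $O(b^2)$. Hence $k\tilde{\mathbf E}\Delta^2=O(nb^4+b^2)=o(v)$. The logarithm of (4.2), divided by $v$, therefore tends to $(x'\Sigma x+y'\Sigma y)/2$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998) gives the conditional LDP for $b^{-1}(U,U^*-U)$, and hence for $(\xi,\eta)$.

By (a), there is $\delta_n\to0$ such that the complement of

$$G_n=\{N+N^*\le\delta_nv\}$$

is negligible. The conditional bounds are uniform on $G_n$, since we may choose the worst value of $(N,N^*)$ for each $n$. The unconditional assertions follow.

(c) We have $s^{*2}=\min_xn^{-1}\sum_iM_i(a^{*\prime}Z_i-x)^2$. Taking $x=0$ and using (a) gives the upper bound. Discarding the indices in $\mathcal L$ gives

$$s^{*2}\ge\frac1n\sum_{i\notin\mathcal L}M_i(a^{*\prime}Z_i)^2-\frac n{n-N^*}(a^{*\prime}U^*)^2=\sigma^2+o_e(1).$$

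Finally,

$$\Big(1-\frac{N^*}n\Big)a^{*\prime}W^*=\frac1n\sum_{i\in\mathcal L}M_ia^{*\prime}(Z_i-\bar Z^*)+\frac{N^*}na^{*\prime}U^*.$$

By the Cauchy–Schwarz inequality, the first term on the right is at most $(N^*/n)^{1/2}s^*=o_e(b)s^*$ in absolute value. The second is $o_e(b)$. ∎

**Lemma 4.2.** *Suppose that $|R_n|\le b|\xi|+o_e(b)$ and $|R_n^*|\le b|\eta|+o_e(b)$. Suppose also that $(R_n,R_n^*)=b(\xi,\eta)+o_e(b)$ on $\{N=0\}$. Then $(R_n,R_n^*)$ satisfies the Gaussian MDP.*

*Proof.* Let $F$ be a closed set, and let $x$ be smaller than its distance from the origin. Outside a negligible event, $(R_n,R_n^*)\in bF$ implies $|(\xi,\eta)|\ge x$. Lemma 4.1(b) gives the upper bound. For open sets, restrict to $\{N=0\}$, which has probability $e^{-o(v)}$, and use the conditional LDP. ∎

The following estimate is in essence that of Ledoux (1992) and Arcones (2003). We include a short proof.

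**Lemma 4.3.** *Condition (1.2) implies $W=o_e(b)$.*

*Proof.* For $1/b\le z\le nb$, let $k\le n$ be the largest index with $kb_k\le z$. Then $k\to\infty$ uniformly in $z$, and $z\le2kb_k$. Consequently $bz\le2v_k$ and $k^{-1}\le4v_kb^2$. For every $C$ and all large $n$, (1.2) gives

$$\mathbf P(|Z|>z)\le k^{-1}e^{-(2C+1)v_k}\le b^2e^{-Cbz}.$$

Summing over $z=j/b$, $1\le j\le v$, and taking $C$ arbitrarily large, we obtain

$$\mathbf E[e^{tb|Z|};\,1/b<|Z|\le nb]=o(b^2)\qquad\text{for every }t>0.$$

Thus $\mathbf E[e^{tnb|W|};\max_i|Z_i|\le nb]\le e^{o(v)}$. The event $\{\max_i|Z_i|>nb\}$ is negligible, and Markov's inequality completes the proof. ∎

*Proof of Theorem 2.2.* We may take $T(P)=0$. We verify the hypotheses of Lemma 4.2 for $D_n^*$. The argument for $D_n$ is the same, with $M_i=1$, $\theta=0$ and $\xi$ in place of $\eta$.

The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) states that $\mathbf P(\|\hat P_n-P\|>x)\le Ce^{-2nx^2}$ for every $P$. Applying it also conditionally on the sample, we see that $\|\hat P_n-P\|$ and $\|P_n^*-P\|$ are $O_e(b)$. By B and Lemma 4.3,

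$$\theta:=T(\hat P_n)=a'U+o_e(b).$$

Choose a bounded $\varphi$ with $P\varphi=0$, $P\varphi^2=1$ and $\sigma_1=P(\varphi\,a'f)>0$. The number $\sigma_1$ can be taken arbitrarily close to $\sigma$. Let $Q_0$ be $P_n^*$ conditioned on $\{|f|\le1/b\}$, and put

$$dQ_t=\big(1+t(\varphi-Q_0\varphi)\big)\,dQ_0.$$

For random $t=O_e(b)$, this is a probability measure outside a negligible event. Lemma 4.1(a) gives $Q_tf=U^*+tP(\varphi f)+o_e(b)$ and

$$\chi^2(Q_t,P_n^*)=\frac n{n-N^*}\big(1+t^2\operatorname{Var}_{Q_0}\varphi\big)-1=t^2+o_e(b^2).$$

Since $\|Q_t-P_n^*\|\le\chi(Q_t,P_n^*)$, assumption B yields

$$T(Q_t)-\theta=\sigma b\eta+\sigma_1t+o_e(b).$$

Outside a negligible event, the two values $t=\pm b(\sigma|\eta|+\epsilon)/\sigma_1$ place $T(Q_t)$ on opposite sides of $\theta$. Now $\eta=O_e(1)$, and $\epsilon$ and $\sigma-\sigma_1$ are arbitrarily small. Therefore $|D_n^*|\le b|\eta|+o_e(b)$.

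On $\{N=0\}$ we have $\bar Z^*=U^*$ and $\Sigma^*=\Sigma+o_e(1)$. Suppose that $|\eta|>\epsilon$ and $\chi(\tilde Q,P_n^*)\le b(|\eta|-\epsilon)$. By the Cauchy–Schwarz inequality, $|\tilde Qf|+\|\tilde Q-P\|=O_e(b)$ uniformly in such $\tilde Q$. The same inequality and B then give

$$|T(\tilde Q)-\theta-\sigma b\eta|\le\sigma b(|\eta|-\epsilon)+o_e(b).$$

Outside a negligible event, $T(\tilde Q)-\theta$ thus has the strict sign of $\eta$ for all such $\tilde Q$. Hence $\operatorname{sign}(\eta)D_n^*\ge b(|\eta|-\epsilon)$. Together with the upper bound, this gives $D_n^*=b\eta+o_e(b)$ on $\{N=0\}$, and Lemma 4.2 applies.

For necessity in the case of a mean, take

$$I_n^*=[\bar Z^*-ybs^*,\ \bar Z^*+ybs^*]. \tag{4.3}$$

Since $\mathbf Es^{*2}\le\sigma^2$, its length is at most $4\sigma yb$ with probability at least $3/4$. By the Cauchy–Schwarz inequality, $\bar Z\notin I_n^*$ implies $|D_n^*|\ge yb$. The Gaussian MDP and Theorem 2.1(ii) now give (1.2). ∎

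## 5. Proof of Theorem 2.3

We may take $\sigma=1$. We have

$$t_n=\frac{U+W}{s},\qquad t_n^*=\frac{U^*-U-W}{s^*}+\frac{W^*}{s^*}. \tag{5.1}$$

Under (1.2), Lemmas 4.1(c), 4.3 and 4.2 give the Gaussian MDP. Necessity follows from Theorem 2.1(ii) applied to (4.3).

The probabilities in (2.1) may be much larger than $e^{-v}$, so we work at their own speed. Let $w=w_n\to\infty$ with $w=O(v)$, and put $\beta=(w/n)^{1/2}$. For the rest of this section, the decomposition and the notion of negligibility refer to $(\beta,w)$ in place of $(b,v)$. Define

$$F_j(x)=\mathbf P(-U>x\mid N=j),\qquad F_{j,k}^*(x)=\mathbf P(U^*-U>x\mid N=j,\ N^*=k).$$

By Lemma 4.1(b), both $w^{-1}\log F_j(\beta x)$ and $w^{-1}\log F_{j,k}^*(\beta x)$ tend to $-x_+^2/2$, uniformly over the possible pairs with $j+k\le\delta_nw$. By monotonicity, the convergence is also uniform in $x\le2$. Hence, uniformly over these pairs and all real $x$,

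$$F_{j,k}^*(x)\le e^{o(w)}F_j(x)+e^{-3w/2},\qquad F_j(x)\le e^{o(w)}F_{j,k}^*(x)+e^{-3w/2}. \tag{5.2}$$

Write $p^*=\mathbf P(t_n^*>b)$ and $p_\pm=\mathbf P(-U>(1\pm\epsilon)b+W)$. The numbers $p_\pm$ are the two probabilities for $\bar Z$ in (2.1).

Since $\beta=O(b)$, (5.1) and Lemma 4.1(c) show that $t_n^*>b$ implies $U^*-U>(1-\epsilon)b+W$ outside a negligible event. The variable $W$ is $\mathcal F$-measurable. Conditioning on $\mathcal F$ and using (5.2), we get

$$p^*\le e^{o(w)}p_-+2e^{-3w/2}. \tag{5.3}$$

On $\{N^*=0\}$ we have $W^*=0$ and $s^*\le1+o_e(1)$. There, $U^*-U>(1+\epsilon)b+W$ implies $t_n^*>b$ outside a negligible event. Given the sample, $N^*=0$ has probability $(1-N/n)^n$, which is at least $e^{-2\delta_nw}$ when $N\le\delta_nw$. Thus, up to the probability of a negligible event,

$$p^*\ge e^{-2\delta_nw}\,\mathbf E\big[F^*_{N,0}((1+\epsilon)b+W);\ N\le\delta_nw\big].$$

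The second inequality in (5.2) now gives

$$p_+\le e^{o(w)}p^*+2e^{-3w/2}. \tag{5.4}$$

It remains to choose $w$. Chebyshev's inequality gives $p_+\to0$. Lemma 4.1 with $w=v$, restricted to $\{N=0\}$, gives $p_+\ge e^{-Cv}$. We may therefore take $w=-\log p_+$ in (5.4), and obtain $p^*\ge p_+^{1+o(1)}$.

In particular $p^*\ge e^{-Cv}$. Also $p^*\to0$, since $\mathbf E(\bar Z^*-\bar Z)^2\le1/n$ and $\mathbf P(s^*\ge1/2)\to1$. Taking $w=-\log p^*$ in (5.3) gives $p_-\ge(p^*)^{1+o(1)}$. This proves (2.1). ∎

## 6. Proofs of Theorems 2.4 and 2.5

We return to the speed $v$. Put $q=2-1/r$ and $\ell=\ell_n$, so that

$$\ell=b^{-q}\log v,\qquad nb^{1/r}=\frac{v\ell}{\log v}.$$

Extend $H$ to $\mathbb R^d$ by orthogonal projection onto $a^\perp$, and write $a^*=\nabla g(\bar Z^*)$.

**Lemma 6.1.** *Under C, as $u\to0$,*

$$g(u)=(1+O(|u|))\,u'\nabla g(u)-(r-1)H(u)+o(|u|^r). \tag{6.1}$$

*For every unit vector $e\in a^\perp$ there are unit vectors $e_\rho$, continuous in small $\rho\ge0$, such that $e_0=e$ and*

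$$e_\rho'\nabla g(\rho e_\rho)=0,\qquad g(\rho e_\rho)=-(r-1)H(e)\rho^r+o(\rho^r). \tag{6.2}$$

*Proof.* Write $u=xa/|a|+y$ with $y\in a^\perp$. Since $\nabla g$ is Lipschitz near zero, both $g(u)-g(y)$ and $u'\nabla g(u)-y'\nabla g(y)$ have the form $x(|a|+O(|u|))$. Taylor's formula and Euler's identity give $y'\nabla g(y)=rH(y)+o(|y|^r)$. Eliminating $x$ gives (6.1).

Put $e(\phi)=e\cos\phi+(a/|a|)\sin\phi$. The $C^1$ function $e(\phi)'\nabla g(\rho e(\phi))$ vanishes at $\rho=\phi=0$, where its derivative in $\phi$ is $|a|>0$. The implicit function theorem gives $e_\rho$, and (6.1) gives the second relation in (6.2). ∎

**Lemma 6.2.** *Condition (2.2) implies $W^*=o_e(b^{1/r})$.*

*Proof.* Fix $t>0$, and put $\epsilon=1/(2t)$ and

$$\psi=tb^q|Z|\,\mathbf 1\{1/b<|Z|\le\epsilon\ell\}.$$

Then $\psi\le\frac12\log v$. For $t\le x\le\frac12\log v$, put $z=x/(tb^q)$ and let $k\le n$ be the largest index with $\epsilon\ell_k\le z$. Then $k\to\infty$ uniformly in $x$. Since $\ell_{k+1}/\ell_k\to1$, we have $z\le2\epsilon\ell_k$. As $b\le b_k$, it follows that $x\le\log v_k$. Thus, for large $n$, (2.2) gives

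$$\mathbf P(\psi>x)\le e^{-5v_k}\le\exp\{-5e^x\}.$$

Consequently $\mathbf E\exp\{4e^\psi\}$ is bounded in $n$. By the Hölder and Chebyshev inequalities, and because $q\ge3/2$,

$$\mathbf E[\exp\{e^\psi\};\,|Z|>b^{-q}]\le C\,\mathbf P(|Z|>b^{-q})^{3/4}=O(b^{9/4}).$$

The event $\{1/b<|Z|\le b^{-q}\}$ has probability $o(b^2)$, and $\psi\le t$ on it. Hence $\mathbf E\exp\{e^\psi-1\}=1+o(b^2)$. By (4.1),

$$\mathbf E\big[\exp\{tv|W^*|/b^{1/r}\};\ \max_i|Z_i|\le\epsilon\ell\big]\le e^{o(v)}.$$

The excluded event is negligible, and $t$ is arbitrary. ∎

*Proof of Theorem 2.4(i).* Assume (1.2). Lemma 4.3 gives $g(\bar Z)=a'U+o_e(b)$. By Lemma 4.1(c), $t_n$ satisfies the hypotheses of Lemma 4.2. That lemma, applied to $(t_n,b\eta)$, proves the first assertion.

Suppose in addition that $W^*=o_e(1)$. Then $a^*=a+o_e(1)$ and

$$g(\bar Z^*)=g(W^*)+a'U^*+o_e(b).$$

Moreover $|\nabla g(W^*)-a^*|=O_e(b)$, so Lemma 4.1(c) gives $W^{*\prime}\nabla g(W^*)=o_e(b)s^*$. Applying (6.1) to $W^*$, we obtain

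$$t_n^*=\frac{\sigma b\eta-(r-1)H(W^*)+o_e(1)|W^*|^r}{s^*}+o_e(b). \tag{6.3}$$

Under (2.2), Lemma 6.2 reduces this to $t_n^*=\sigma b\eta/s^*+o_e(b)$. Lemmas 4.1(c) and 4.2 complete the proof. ∎

*Proof of Theorem 2.4(ii).* Condition on $Z_i$ and on $M_i=m$. Each other multiplicity is then binomial with parameters $n-m$ and $1/(n-1)$, so its second moment is bounded. By the Markov and Chebyshev inequalities there is $C_0$, independent of $Z_i$ and $m$, such that for large $n$ the event

$$\Big|\sum_{j\ne i}Z_j\Big|+\Big|\sum_{j\ne i}M_jZ_j\Big|\le C_0\sqrt n,\qquad\sum_{j\ne i}M_j|Z_j|^2\le C_0n,\qquad\max_{j\ne i}|Z_j|\le nb \tag{6.4}$$

has conditional probability at least $1/2$.

*Necessity of (1.2).* Fix $L\ge1$. Let $E_i$ be the event that (6.4) holds and

$$M_i=0,\qquad Lnb<|Z_i|\le2Lnb,\qquad a'Z_i\ge|a||Z_i|/2.$$

These events are disjoint. By spherical symmetry, $\mathbf P(E_i)\ge c\,\mathbf P(Lnb<|Z|\le2Lnb)$. On $E_i$, for large $n$, we have $g(\bar Z)\ge|a|Lb/3$, $g(\bar Z^*)=O(n^{-1/2})$ and $s^*\le C$. Hence, with constants independent of $L$,

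$$\mathbf P(|t_n^*|\ge c_1Lb)\ge cn\,\mathbf P(Lnb<|Z|\le2Lnb).$$

Now (2.3) and Lemma 2.6 give (1.2).

*Necessity of (2.2).* We first record the effect of one well-placed observation. Fix a unit vector $e\in a^\perp$, and suppose that

$$|Z_1|=z,\qquad M_1=m,\qquad |Z_1/z-e_\rho|\le1/n,\quad\text{where }\rho=mz/n. \tag{6.5}$$

Given $z$ and $m$, the condition on the direction has probability at least $cn^{1-d}$. Put $\Delta=n^{-1}\sum_{j\ne1}M_jZ_j$. Then $\bar Z^*=\rho e_\rho+\Delta+O(1/n)$. When $\rho$ and $|\Delta|$ are small, (6.2) gives $|a^{*\prime}Z_1|\le Cz(|\Delta|+1/n)$. Therefore

$$\frac mn(a^{*\prime}Z_1)^2\le C\rho z(|\Delta|+1/n)^2. \tag{6.6}$$

Suppose that (2.2) fails. Since (1.2) holds, there are $\epsilon,C_1>0$ and a subsequence along which

$$n\mathbf P(\epsilon\ell<|Z|\le nb)\ge e^{-C_1v}.$$

In particular $\epsilon\ell<nb$, so $\epsilon\log v<nb^{5/2}=v^{5/4}n^{-1/4}$. Thus $v\ge n^{1/5}$ eventually, and every fixed power of $n$ is $e^{o(v)}$.

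Choose $e$ with $H(e)\ne0$, and fix a large $L$. For $z\in(\epsilon\ell,nb]$, take $m=\lceil Lnb^{1/r}/z\rceil$. Uniformly in $z$,

$$\rho\sim Lb^{1/r},\qquad m\le1+\frac{Lv}{\epsilon\log v}.$$

Since $\binom nm\ge(n/m)^m$, we have

$$\mathbf P(M_1=m)\ge\tfrac14m^{-m}. \tag{6.7}$$

Let $E$ be the event that $\epsilon\ell<|Z_1|\le nb$, that (6.5) holds with this choice of $m$, and that (6.4) holds with $i=1$. The preceding bounds give

$$\mathbf P(E)\ge\exp\{-(C_1+L/\epsilon+o(1))v\}.$$

On $E$ the right side of (6.6) is $O(\rho b)=o(1)$. Thus, for large $n$, $s^*\le C$ and $|g(\bar Z)|\le Cb$, with $C$ independent of $L$. By (6.2),

$$|g(\bar Z^*)|=\big((r-1)|H(e)|L^r+o(1)\big)b.$$

For large $L$ it follows that $|t_n^*|\ge c_2L^rb$ on $E$. Condition (2.3) then requires $cc_2^2L^{2r}\le C_1+L/\epsilon$ for all large $L$, which is impossible. ∎

*Proof of Theorem 2.5.* The assumptions give $b=n^{-1/(2+q\gamma)+o(1)}$ and $\log n=o(v)$. Since $\gamma>1-1/q$, they also give $\ell=o(nb)$. Hence (1.2) holds. Direct minimization shows that

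$$J(u)=\min\{\mu+\tau x^\gamma:\ \mu,x\ge0,\ \mu x=u\}. \tag{6.8}$$

The function $J$ is increasing and subadditive.

*The tail of $W^*$.* Put $Y=|W^*|/b^{1/r}$. We claim that

$$\limsup v^{-1}\log\mathbf P(Y\ge u)\le-J(u),\qquad u\ge0. \tag{6.9}$$

Let $\theta_i=\lambda|Z_i|^\gamma+\log M_i!$ and $\Theta=\sum_{i\in\mathcal L}\theta_i$. Given the sample, the probability that $M_i=m_i$ for all $i\in\mathcal L$ is at most $\prod_{i\in\mathcal L}1/m_i!$. For $0<t<1$, put $C_t=\sum_{m\ge0}(m!)^{t-1}$. Then

$$\mathbf Ee^{t\Theta}\le\Big(1+C_t\,\mathbf E\big[e^{t\lambda|Z|^\gamma};\,|Z|>1/b\big]\Big)^n\to1.$$

Consequently $\limsup v^{-1}\log\mathbf P(\Theta>Kv)\le-K$ for every $K>0$.

Suppose that $\Theta\le Kv$, and fix a small $\delta>0$. Put $\mu_i=M_i(\log v)/v$ and $x_i=|Z_i|/\ell$, so that $Y\le\sum_{i\in\mathcal L}\mu_ix_i$. If $M_i\ge v^{1-\delta}$, then for large $n$ Stirling's formula and (6.8) give

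$$\theta_i/v\ge(1-2\delta)(\mu_i+\tau x_i^\gamma)\ge(1-2\delta)J(\mu_ix_i).$$

By subadditivity, these indices contribute at most $J^{-1}(K/(1-2\delta))$ to the sum.

For the other indices in $\mathcal L$, use $M_i\le C\theta_i$ and $|Z_i|\le C\theta_i^{1/\gamma}$. The first bound holds because $\theta_i\ge1$ on $\mathcal L$. With $\alpha=\min(1,1/\gamma)$, the sum of $M_i|Z_i|$ over these indices is at most

$$Cv^{(1-\delta)\alpha}\sum_{i\in\mathcal L}\theta_i^{1-\alpha+1/\gamma}=O(v^{1+1/\gamma-\delta\alpha}),$$

since $1-\alpha+1/\gamma\ge1$. This is $o(nb^{1/r})$, because $nb^{1/r}$ has order $v^{1+1/\gamma}/\log v$. Thus, if $K<J(u)$ and $\delta$ is small, $\Theta\le Kv$ implies $Y<u$ for large $n$. This proves (6.9).

*Upper bound.* By (6.9), $Y=O_e(1)$, so (6.3) applies. Together with Lemma 4.1(c), it gives

$$t_n^*/b\le(\eta+\kappa Y^r)_++o_e(1).$$

The variable $Y$ is $\mathcal F$-measurable. Fix $0<\delta<y$ and a partition $0=u_0<\dots<u_k=L$. By (6.9) and the conditional LDP on $G_n$,

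$$\limsup v^{-1}\log\mathbf P(t_n^*>yb,\ u_j\le Y\le u_{j+1})\le-J(u_j)-\tfrac12(y-\delta-\kappa u_{j+1}^r)_+^2.$$

The event $\{Y\ge L\}$ has exponent at most $-J(L)$. Letting $\delta$ and the mesh tend to zero, and then $L\to\infty$, we obtain the upper bound in (2.4).

*Lower bound.* Restricting to $\{N=0\}$ gives the exponent $-y^2/2$, which corresponds to $u=0$. This settles the case $\kappa=0$.

Let $\kappa>0$ and $u>0$. Choose a unit vector $e$ attaining the maximum that defines $\kappa$, and choose $\mu,x$ attaining (6.8). Put $m=\lceil\mu v/\log v\rceil$. Let $E$ be the event that $\mathcal L=\{1\}$, that $x\ell<|Z_1|\le2x\ell$, and that (6.5) holds. The tail assumption and (6.7) give

$$\mathbf P(E)\ge\exp\{-(\mu+\tau x^\gamma+o(1))v\}=\exp\{-(J(u)+o(1))v\}.$$

On $E$ we have $ub^{1/r}\le\rho\le Cb^{1/r}$, $W^*=\rho(e+o(1))$ and $\Delta=U^*=O_e(b)$. The right side of (6.6) is therefore $O_e(b^{2/r}\log v)=o_e(1)$. By Lemma 4.1(c), $s^*=\sigma+o_e(1)$ on $E$. Now (6.3) gives

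$$t_n^*/b\ge\eta+\kappa u^r-o_e(1)\qquad\text{on }E.$$

The event $E$ belongs to $\mathcal F$, and on it $N=1$ and $N^*=m=o(v)$. By Lemma 4.1(b),

$$\liminf v^{-1}\log\mathbf P(t_n^*>yb)\ge-J(u)-\tfrac12(y-\kappa u^r)_+^2.$$

Optimizing over $u$ completes the proof. ∎

## References

1. Arcones, M.A. (2003) Moderate deviations of empirical processes. In *Stochastic Inequalities and Applications*, 189–212. Birkhäuser.
2. Critchley, F., Marriott, P. and Salmon, M. (1996) On the differential geometry of the Wald test with nonlinear restrictions. *Econometrica* **64** 1213–1222.
3. Das, D. (2026) High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.
4. Dembo, A. and Zeitouni, O. (1998) *Large Deviations Techniques and Applications*, 2nd ed. Springer.
5. Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956) Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.
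6. Eichelsbacher, P. and Löwe, M. (2003) Moderate deviations for i.i.d. random variables. *ESAIM Probab. Stat.* **7**.
7. Ermakov, M.S. (2004) On moderate deviation probabilities of empirical bootstrap measure. WIAS Preprint 983.
8. Ermakov, M.S. (2012) A moderate deviation principle for empirical bootstrap measure. arXiv:1206.1459.
9. Giacomini, R., Politis, D.N. and White, H. (2013) A warp-speed method for conducting Monte Carlo experiments involving bootstrap estimators. *Econometric Theory* **29** 567–589.
10. Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003) Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.
11. Ledoux, M. (1992) Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi. *Ann. Inst. H. Poincaré Probab. Statist.* **28** 267–280.
12. Nagaev, S.V. (1979) Large deviations of sums of independent random variables. *Ann. Probab.* **7** 745–789.
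13. Owen, A.B. (1991) Empirical likelihood for linear models. *Ann. Statist.* **19** 1725–1747.
14. Robinson, J. and Skovgaard, I.M. (1998) Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. *Ann. Statist.* **26** 2369–2394.
15. Shao, Q.-M. (1997) Self-normalized large deviations. *Ann. Probab.* **25** 285–328.
16. Shao, Q.-M. and Zhou, W.-X. (2016) Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* **22** 2029–2079.
17. Trashorras, J. and Wintenberger, O. (2014) Large deviations for bootstrapped empirical measures. *Bernoulli* **20** 1845–1878.
18. Wood, A.T.A. (2000) Bootstrap relative errors and sub-exponential distributions. *Bernoulli* **6** 809–834.
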